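# Nearly Optimal Dimension-Free Bounds on the Gaussian Expected Value of a Convex Function using Gradient Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a standard normal vector in $\mathbb R^n$ and let $\phi$ be convex and 1-Lipschitz. We determine, up to powers of $\log\log N$, how accurately $E\phi(X)$ can be estimated from $N$ evaluations of $\phi$ and its gradient, uniformly in $n$. Up to such factors, the optimal root mean square error is $N^{-1/2}(\log N)^{-3/4}$ if $EX^T\nabla\phi(X)\le1$, and $N^{-1/2}(\log N)^{-1}$ if $EX^T\nabla\phi(2X)\le1$. With function values alone, the Monte Carlo order $N^{-1/2}$ cannot be improved in either case. The results give upper confidence bounds for recourse functions with normal right hand sides and bounded dual sets. Only evaluations are counted, not arithmetic operations.

**Keywords:** Bounds, Convex Functions, Stochastic Programs, Monte Carlo, Oracle Complexity

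## 1. INTRODUCTION

In a stochastic linear program, each evaluation of the recourse function requires solving a linear program. The solution supplies a subgradient as well as a value. We ask how much this extra information is worth for computing the expected recourse when the number of random variables is arbitrarily large.

The classical bounds of Jensen [1906] and Madansky [1959] use moments of the distribution. Birge and Teboulle [1987] proposed using gradients and the conjugate function $\phi^*$ instead. They proved
$$E\phi(Y)\le EY^T\nabla\phi(Y)-\phi^*(E\nabla\phi(Y)),\tag{1.1}$$
and showed that equality holds for linear recourse functions. In that case the difficulty moves to the expectations on the right, which must be obtained from finitely many evaluations.

For bounded convex functions on a cube of fixed dimension $n$, Katscher, Novak and Petras [1996] found the optimal errors from $N$ values. The orders are $N^{-2/n}$ for deterministic methods and $N^{-1/2-2/n}$ for randomized ones. Hinrichs, Novak and Woźniakowski [2011] proved that deterministic methods need exponentially many values in $n$. They also noted that the Monte Carlo exponent $1/2$ cannot be improved uniformly in $n$. Faster convergence is known under additional structure, such as low effective dimension (Heitsch, Leövey and Römisch [2016]). For convex quadratic forms in a normal vector, gradients give relative error $O(1/N)$ in every dimension (Meyer, Musco, Musco and Woodruff [2021]). To our knowledge, no dimension-free improvement on the order $N^{-1/2}$ was known for general nonsmooth convex integrands, or even for norms.

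We show that gradients give such an improvement, and we find its size. Let $X$ be standard normal in $\mathbb R^n$. For Lipschitz convex $\phi$ and $\lambda>0$, put
$$G_\lambda(\phi)=EX^T\nabla\phi(\lambda X).$$
This is the derivative of the even convex function $\lambda\mapsto E\phi(\lambda X)$, so it is nonnegative and nondecreasing in $\lambda$. The quantity $G_1$ is the first term of (1.1). Let $\mathcal F_\lambda$ be the class of 1-Lipschitz convex functions with $G_\lambda\le1$. Then $\mathcal F_2\subset\mathcal F_1$. If the Lipschitz constant and $G_\lambda$ have another known common bound, all errors are multiplied by that bound.

A *call* at $x$ returns $\phi(x)$ and a subgradient. A method may be randomized and adaptive, and it must work however the subgradients are selected. Let $e_N(\mathcal F)$ be the least worst-case root mean square error for $E\phi(X)$ attainable on $\mathcal F$ with $N$ calls, maximized over $n$. For $N\ge16$ we prove
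$$\frac{c}{(\log N)^{3/4}}\le\sqrt N\,e_N(\mathcal F_1)\le C\left(\frac{\log\log N}{\log N}\right)^{3/4},\tag{1.2}$$
$$\frac{c}{\log N}\le\sqrt N\,e_N(\mathcal F_2)\le C\,\frac{(\log\log N)^2}{\log N}.\tag{1.3}$$
Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. If calls return values only, the optimal error on both classes has order $N^{-1/2}$. The logarithmic gains are therefore due to the gradients.

The closest technical work is the sparsification theorem of Nadimpalli [2026], which sharpens De, Nadimpalli, O'Donnell and Servedio [2024]. We use its interpolation argument in Lemma 2.1. It yields error $\varepsilon$ with $\exp(C/\varepsilon^2)$ affine pieces, which with $N$ pieces corresponds to $(\log N)^{-1/2}$. To go further, we never construct the sparse approximation. We use only its existence, to show that high order Hermite coefficients of $\phi$ can be recovered from few gradients.

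Section 2 proves the required correlation inequality, and Section 3 gives the recovery procedure. Section 4 derives the upper bound in (1.2). Section 5 refines it to (1.3) by applying Jensen's inequality and (1.1) locally. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. A CORRELATION BOUND USING THE CONJUGATE FUNCTION

The symbol $E$ denotes integration over $X$ and an independent copy $Z$. The symbol $\mathbf E$ refers to the randomness of a method. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|f\|=(Ef(X)^2)^{1/2}$, and $w(K)=E\sup_{a\in K}a^TX$. We use four known results.

(a) *Poincaré inequality.* For Lipschitz $f$, $\operatorname{Var}f(X)\le E|\nabla f(X)|^2$.

(b) *Brascamp and Lieb [1976].* If $v$ is smooth and concave, the probability density proportional to $e^{v(x)-|x|^2/2}$ has covariance at most $I$.

(c) *Sudakov's inequality* (see Vershynin [2018], Section 7.4). A bounded set $K$ contains an $\eta$-net of at most $\exp(Cw(K)^2/\eta^2)$ points.

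(d) *Banach [1938].* For a symmetric multilinear form $A$ on a Euclidean space, the suprema of $|A[\theta_1,\dots,\theta_j]|$ and $|A[\theta,\dots,\theta]|$ over unit vectors are equal.

We also use the Hermite expansion (see Janson [1997]). Let $h_j$ be the orthonormal Hermite polynomials. The $j$-th coefficient of a square integrable $f$ is the symmetric tensor $\hat f_j$ with
$$\hat f_j[\theta,\dots,\theta]=Ef(X)h_j(\theta^TX),\qquad|\theta|=1.$$
We have $Efg=\sum_{j\ge0}\langle\hat f_j,\hat g_j\rangle$. For Lipschitz $f$, integration by parts gives
$$\widehat{(\partial_vf)}_{j-1}=\sqrt j\;\hat f_j[v,\cdot,\dots,\cdot].\tag{2.1}$$
If $f$ has bounded derivatives of every positive order, then $\hat f_j=E\nabla^jf(X)/\sqrt{j!}$. Mehler's formula says that $x\mapsto Ef(\rho x+\sqrt{1-\rho^2}Z)$ has coefficients $\rho^j\hat f_j$.

**Lemma 2.1** Let $\phi\in\mathcal F_1$ and $0<\delta\le1$. There is a function
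$$\psi(x)=\frac1\beta\log\sum_i\exp\beta(a_i^Tx+b_i),\tag{2.2}$$
with finitely many terms, $|a_i|\le1$ and $1\le\beta\le C\delta^{-7}$, such that $\|\phi-\psi\|\le\delta$.

**Proof:** We may assume $\phi(0)=0$. Then $\phi^*\ge0$, and $E\phi(X)\ge0$ by Jensen's inequality. Fenchel's identity gives
$$E\phi(X)+E\phi^*(\nabla\phi(X))=G_1(\phi)\le1,$$
so both terms are at most 1. Put $s=64/\delta^2$ and $K=\{a:\phi^*(a)\le s\}$, a nonempty subset of the unit ball. On $K$ we have $a^Tx\le\phi(x)+s$, so $w(K)\le1+s$. By (c), $K$ contains a $\delta/4$-net of $M$ points with $\log M\le C\delta^{-6}$. Set $\beta=1+4\delta^{-1}\log M$.

Let $\phi_K(x)=\sup_{a\in K}(a^Tx-\phi^*(a))$. Then $\phi_K\le\phi$, with equality wherever $\nabla\phi(x)\in K$. At almost every point of equality the two gradients agree. Markov's inequality gives $\Pr(\nabla\phi(X)\notin K)\le1/s$, so by (a)
$$\operatorname{Var}(\phi-\phi_K)\le4/s=(\delta/4)^2.$$
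Maxima of finitely many of the affine functions defining $\phi_K$ approximate it arbitrarily well in $\|\cdot\|$, by dominated convergence. Hence there is a function $\psi_0$ of the form (2.2), with slopes in $K$ and some possibly huge parameter $\beta_0\ge\beta$, such that $\|\phi-\psi_0\|\le\delta/2$.

We now move the slopes to the net, following Nadimpalli [2026]. Choose $|d_i|\le\delta/4$ so that $a_i+d_i$ is a net point. For $0\le\tau\le1$, let $\psi_\tau$ have parameter $\beta_0$, slopes $a_i+\tau d_i$ and intercepts $b_i(\tau)$. Let $\pi_i(x)$ be the $i$-th exponential divided by the sum of all of them. Define the intercepts by
$$b_i'(\tau)=-d_i^Tm_i,\qquad m_i=\frac{EX\pi_i(X)}{E\pi_i(X)}=\frac{E\nabla\pi_i(X)}{E\pi_i(X)}.$$
The right side is smooth in $(\tau,b)$. It is bounded because $|\nabla\pi_i|\le2\beta_0\pi_i$. The solution therefore exists on $[0,1]$, and
$$\partial_\tau\psi_\tau(x)=\sum_i\pi_i(x)\,d_i^T(x-m_i).$$
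Each $\log\pi_i$ is concave. Jensen's inequality and (b) give
$$\|\partial_\tau\psi_\tau\|^2\le\sum_iE\,\pi_i(X)\big(d_i^T(X-m_i)\big)^2\le\sum_i|d_i|^2E\pi_i(X)\le(\delta/4)^2.$$
Thus $\|\psi_1-\psi_0\|\le\delta/4$.

After terms with equal slopes are merged, $\psi_1$ has at most $M$ terms. Replace its parameter $\beta_0$ by $\beta$ to obtain $\psi$. Both $\psi_1$ and $\psi$ exceed the maximum of the same affine functions by an amount in $[0,\beta^{-1}\log M]$. They therefore differ by at most $\delta/4$. □

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ with mean zero, and let $\Pi_k$ be the orthogonal projection onto it. Put
$$[g]_k=\max_{1\le j\le k}\ \sup_{|\theta|=1}\big|Eg(X)h_j(\theta^TX)\big|.$$

**Theorem 2.1** Let $\phi\in\mathcal F_1$, $k\ge1$ and $0<\delta\le1$. For all $g\in\mathcal P_k$,
$$|E\phi g|\le\delta\|g\|+B\,[g]_k,\qquad B=(Ck\delta^{-7})^k.\tag{2.3}$$

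**Proof:** Take $\psi$ from Lemma 2.1. It suffices to show $|E\psi g|\le B[g]_k$. With $\pi_i$ now denoting the weights of $\psi$,
$$\nabla\psi=\sum_i\pi_ia_i,\qquad\nabla\pi_i=\beta\pi_i\Big(a_i-\sum_l\pi_la_l\Big).$$
By induction, $\beta^{1-j}\nabla^j\psi$ is a signed sum of at most $2^{j-1}(j-1)!$ expressions
$$\sum_{i_1,\dots,i_l}\pi_{i_1}\cdots\pi_{i_l}\;a_{i_{\nu(1)}}\otimes\dots\otimes a_{i_{\nu(j)}},$$
where $l\le j$ and $\nu$ maps $\{1,\dots,j\}$ to $\{1,\dots,l\}$. Indeed, differentiating one such expression produces $2l$ expressions of the next order.

Each expression is a convex combination of tensor products of vectors in the unit ball. By (d), its inner product with $\hat g_j$ has absolute value at most $[g]_k$. Hence
$$|E\psi g|\le\sum_{j=1}^k\frac{(2\beta)^{j-1}(j-1)!}{\sqrt{j!}}\,[g]_k\le(2\beta k)^k[g]_k.\qquad\square$$

**Remark 2.1** Neither $n$ nor the number of affine pieces appears in $B$. Sparse approximation results with a similar $k^{O(k)}$ loss are known for Boolean functions; see Mansour [1995] and Kelman, Kindler, Lifshitz, Minzer and Safra [2020].

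## 3. RECOVERING THE LOW DEGREE PART FROM GRADIENTS

By Theorem 2.1, it is enough to match $\phi$ against polynomials in a single linear form. Sampled gradients reveal which linear forms matter, as in the active subspace method of Constantine, Dow and Wang [2014].

**Theorem 3.1** Let $k\ge1$ and $0<\delta\le1/2$. From the gradients of $\phi\in\mathcal F_1$ at no more than $(k/\delta)^{Ck}$ independent standard normal points, one can construct $p\in\mathcal P_k$ with
$$\mathbf E\|p-\Pi_k\phi\|^2\le4\delta^2.$$

**Proof:** Put $\zeta=\delta^2/(10kB)$ and $m=\lceil4\delta^{-2}\zeta^{-4}\rceil$.

*Step 1: a subspace.* Sample gradients $u_1,\dots,u_m$ and let $V$ be their span. The matrices $A=E\nabla\phi\nabla\phi^T$ and $\tilde A=m^{-1}\sum u_iu_i^T$ satisfy $\mathbf E|A-\tilde A|^2\le1/m$. So $|A-\tilde A|\le\zeta^2$ with probability at least $1-\delta^2/4$. Since $\tilde A$ vanishes on $V^\perp$, this event implies
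$$\|\partial_v\phi\|\le\zeta|v|\quad\text{for all }v\perp V.\tag{3.1}$$

*Step 2: one-dimensional coefficients.* Let $\Theta$ be a $1/(2k)$-net of the unit sphere of $V$ with at most $(5k)^m$ points. It is empty if $V=\{0\}$. For $\theta\in\Theta$ and $1\le j\le k$, (2.1) gives
$$c_{j\theta}:=E\phi(X)h_j(\theta^TX)=j^{-1/2}E\big[\theta^T\nabla\phi(X)\,h_{j-1}(\theta^TX)\big].$$
The variable in brackets has second moment at most 1.

Draw $\ell=\lceil8\log(4k(5k)^m\delta^{-2})\rceil$ new blocks of $\lceil4\zeta^{-2}\rceil$ points, and use the same blocks for every $(j,\theta)$. Let $\tilde c_{j\theta}$ be the median of the block estimates of $c_{j\theta}$. By Chebyshev's inequality, each block estimate is within $\zeta$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\zeta$ with probability at most $e^{-\ell/8}$. Thus, with probability at least $1-\delta^2/4$,
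$$|\tilde c_{j\theta}-c_{j\theta}|\le\zeta\quad\text{for all }j,\theta.\tag{3.2}$$
The number of calls is $m+\ell\lceil4\zeta^{-2}\rceil\le(k/\delta)^{Ck}$.

*Step 3: the polynomial.* Let $p$ be the element of least norm in the closed convex set
$$\mathcal Q=\{q\in\mathcal P_k:\ |Eq(X)h_j(\theta^TX)-\tilde c_{j\theta}|\le\zeta\ \text{ for all }j,\theta\}.$$
If $\mathcal Q$ is empty or this least norm exceeds 1, take $p=0$ instead.

Put $f=\Pi_k\phi$ and $g=f-p$. By (a), $\|f\|\le1$. Suppose that (3.1) and (3.2) hold. Then $f\in\mathcal Q$, so $p$ is the least norm element and $Epg\ge0$.

We claim that $[g]_k\le5k\zeta$. Fix $j$, and let $\mu$ be the supremum of $|\hat g_j[\theta,\dots,\theta]|$ over the unit ball of $V$. On $\Theta$ this expression is at most $2\zeta$. Replace the arguments one at a time by a nearest net point and apply (d) on $V$. This gives $\mu\le2\zeta+j\mu/(2k)$, and hence $\mu\le4\zeta$.

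Next, $p$ lies in the span of the functions $h_j(\theta^Tx)$, $\theta\in\Theta$, because projection onto that span preserves the constraints. So $\hat p_j$ vanishes whenever one argument is orthogonal to $V$. By (2.1) and (3.1), $|\hat g_j[v,\cdot,\dots,\cdot]|\le\zeta|v|$ for $v\perp V$. For an arbitrary unit vector $\theta$, replacing the $j$ arguments one at a time by their projections onto $V$ therefore changes $\hat g_j[\theta,\dots,\theta]$ by at most $j\zeta$. This proves the claim.

Theorem 2.1 now gives
$$\|g\|^2\le Efg=E\phi g\le\delta\|g\|+5kB\zeta=\delta\|g\|+\delta^2/2,$$
so $\|g\|^2\le2\delta^2$. With the remaining probability, which is at most $\delta^2/2$, we still have $\|g\|\le2$. The result follows. □

## 4. AN ERROR BOUND IN $\mathbb R^n$

We use $p$ as a control variate. The high degree remainder is bounded by the rotation argument of Maurey and Pisier (see Pisier [1986]).

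**Lemma 4.1** For $\phi\in\mathcal F_1$ and $k\ge1$, $\ \sum_{j>k}|\hat\phi_j|^2\le3k^{-3/2}$.

**Proof:** For $0<\rho<1$, let $f(x)=E\phi(\rho x+\sqrt{1-\rho^2}Z)$. This function is smooth, convex and 1-Lipschitz. By (2.1) and Mehler's formula, its Hessian $H$ satisfies
$$E\operatorname{tr}H(X)=\sqrt2\,\rho^2\operatorname{tr}\hat\phi_2=\rho^2G_1(\phi)\le1.$$
Put $X_s=X\cos s+Z\sin s$. The derivative $X_s'$ is standard normal and independent of $X_s$. Since $H$ is positive semidefinite,
$$E|H(X_s)X_s'|\le E|H(X)|\le E\operatorname{tr}H(X)\le1.$$
Integrating gives $E|\nabla f(X_s)-\nabla f(X)|\le s$. This difference has length at most 2, so its second moment is at most $2s$. In Hermite coefficients, that says
$$\sum_{j\ge1}j\rho^{2j}|\hat\phi_j|^2(1-\cos^{j-1}s)\le s.$$
Take $s=k^{-1/2}$. For $j>k$ we have $1-\cos^{j-1}s\ge1-e^{-1/2}>1/3$. Let $\rho\to1$. □

**Theorem 4.1** For $N\ge16$ and every $n$, there is an unbiased method with at most $N$ calls whose root mean square error on $\mathcal F_1$ is at most
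$$\frac C{\sqrt N}\left(\frac{\log\log N}{\log N}\right)^{3/4}.$$

**Proof:** By (a), plain sampling has error at most $N^{-1/2}$, so we may assume that $N$ is large. Apply Theorem 3.1 with $k=\lfloor c\log N/\log\log N\rfloor$ and $\delta=1/(2k)$. If $c$ is small enough, this uses at most $\sqrt N$ calls.

Average $\phi-p$ over $\lfloor N/2\rfloor$ new standard normal points. Since $Ep=0$, the average is unbiased given $p$. Moreover,
$$\mathbf E\operatorname{Var}(\phi-p)=\sum_{j>k}|\hat\phi_j|^2+\mathbf E\|p-\Pi_k\phi\|^2\le4k^{-3/2}.\qquad\square$$

**Remark 4.1** A gain persists when $G_1$ is much larger than the Lipschitz constant. Let $\phi$ be convex and 1-Lipschitz with $G_1\le\Gamma$, where $\Gamma\ge1$ is known. Apply Theorem 3.1 to $\phi/\Gamma$ with $k=\lfloor c\log N/\log(\Gamma\log N)\rfloor$ and $\delta=1/(2k\Gamma)$, using plain sampling if $k=0$. Since $\sum_jj|\hat\phi_j|^2\le1$, the same proof gives mean square error at most $C\log(\Gamma\log N)/(N\log N)$. This is $o(1/N)$ whenever $\Gamma=N^{o(1)}$.

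## 5. REFINING THE BOUND

The order $k^{-3/2}$ in Lemma 4.1 is attained by $|x_1|$, so a polynomial control variate of this degree cannot do better. The remaining error, however, is concentrated where $\phi$ has large curvature. A local use of (1.1) tells us where to sample.

**Lemma 5.1** Let $\phi\in\mathcal F_2$ and $0<t\le1/2$. For $i=1,2$, put $U_i(x)=E\phi(x+i\sqrt t\,Z)$, and let $D=U_2-U_1$. Then
$$U_1-D\le\phi\le U_1\ \text{ on }\mathbb R^n,\qquad ED(X)\le\tfrac32t.\tag{5.1}$$

**Proof:** The upper bound on $\phi$ is Jensen's inequality. Apply (1.1) to $Y=x+\sqrt tZ$ and use $\phi^*(a)\ge a^Tx-\phi(x)$. This gives
$$U_1(x)-\phi(x)\le E\sqrt t\,Z^T\nabla\phi(x+\sqrt tZ).$$
By the gradient inequality at $x+\sqrt tZ$, the right side is at most $D(x)$.

Put $\lambda_1=\sqrt{1+t}$ and $\lambda_2=\sqrt{1+4t}<2$. Then
$$ED(X)=\int_{\lambda_1}^{\lambda_2}G_\lambda(\phi)\,d\lambda\le\lambda_2-\lambda_1\le\tfrac32t.\qquad\square$$

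**Theorem 5.1** For $N\ge16$ and every $n$, there is an unbiased method with at most $N$ calls whose root mean square error on $\mathcal F_2$ is at most
$$\frac{C(\log\log N)^2}{\sqrt N\,\log N}.$$

**Proof:** Again we may assume that $N$ is large. Fix $t\le1/2$ and put $k=\lceil3t^{-1}\log(1/t)\rceil$, so that $(1+t)^{-k/2}\le t$.

*Step 1: approximating the two bounds.* The function $f_i(x)=\phi(\lambda_ix)/\lambda_i$ belongs to $\mathcal F_1$, because $G_1(f_i)=G_{\lambda_i}(\phi)$. By Mehler's formula with $\rho=1/\lambda_i$, the $j$-th coefficient of $U_i$ is $\lambda_i^{1-j}$ times that of $f_i$.

Apply Theorem 3.1 to $f_i$ with $\delta=t$. Multiply the $j$-th coefficient of the output by $\lambda_i^{1-j}\le1$, and call the result $p_i$. The part of $U_i$ above degree $k$ has norm at most $\lambda_i^{-k}\le t$. Hence
$$r_i:=U_i-EU_i-p_i\quad\text{satisfies}\quad\mathbf E\|r_i\|^2\le5t^2.$$
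Let $\tilde c$ be the average of $\lceil2t^{-2}\rceil$ samples of $\phi(\lambda_1X)$. Then $r_0:=EU_1-\tilde c$ satisfies $\mathbf Er_0^2\le t^2$.

This step uses at most $\exp(C_1t^{-1}\log^2(1/t))$ calls, for an absolute constant $C_1\ge1$. Choose $t=2C_1(\log\log N)^2/\log N$. The number of calls is then at most $\sqrt N$.

*Step 2: an envelope for the residual.* Define
$$F=\tilde c+p_1,\qquad q=p_2-p_1,\qquad R=\tfrac32t+|r_0|+2|r_1|+|r_2|.$$
The method knows $F$ and $q$, and $\mathbf E\|R\|^2\le Ct^2$. We have $U_1-F=r_0+r_1$ and $D=ED+q+r_2-r_1$. Since $D\ge0$, (5.1) yields
$$|\phi-F|\le|q|+R,\qquad E|q|\le3t+E|r_1|+E|r_2|\le2\|R\|.\tag{5.2}$$

*Step 3: importance sampling.* We use a defensive mixture, as in Hesterberg [1995]. Put
$$\omega=\frac12+\frac{|q|}{2E|q|},$$
with $\omega=1$ if $q=0$. Draw $N'=\lfloor N/2\rfloor$ independent points $Y_l$ having density $\omega$ with respect to the standard normal law. Return
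$$\tilde c+\frac1{N'}\sum_{l=1}^{N'}\frac{\phi(Y_l)-F(Y_l)}{\omega(Y_l)}.$$
Since $EF=\tilde c$, this estimate is unbiased given Step 1. By (5.2), the conditional variance of each summand is at most
$$E\frac{(\phi-F)^2}\omega\le2E\frac{q^2}\omega+2E\frac{R^2}\omega\le4(E|q|)^2+4\|R\|^2\le20\|R\|^2.$$
The mean square error is therefore at most $Ct^2/N$. □

**Corollary 5.1** Let $\phi\in\mathcal F_2$, $0<\varepsilon\le1/16$ and $0<\alpha\le1/3$. With at most
$$C\log(1/\alpha)\,\frac{(\log\log(1/\varepsilon))^4}{\varepsilon^2\log^2(1/\varepsilon)}\tag{5.3}$$
calls, one can compute a number $\bar U$ such that $E\phi(X)\le\bar U\le E\phi(X)+\varepsilon$ with probability at least $1-\alpha$.

**Proof:** Choose $N$ so that the error in Theorem 5.1 is at most $\varepsilon/4$. A run is then within $\varepsilon/2$ of $E\phi(X)$ with probability at least $3/4$. Add $\varepsilon/2$ to the median of $\lceil8\log(1/\alpha)\rceil$ independent runs. □

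**Example 5.1** Consider a recourse function with normal right hand side $b+LX$ and nonempty compact dual feasible set $P$:
$$\phi(x)=\max_{y\in P}y^T(b+Lx).$$
Its gradients lie in $K=L^TP$, so $G_2(\phi)\le w(K)$. Also $\operatorname{diam}K\le\sqrt{2\pi}\,w(K)$, because $E\max(a^TX,a'^TX)=|a-a'|/\sqrt{2\pi}$.

Subtracting $a_0^Tx$ for some $a_0\in K$ changes neither the mean nor $G_2$. If $W\ge w(K)$ is a known positive number, then $(\phi(x)-a_0^Tx)/(\sqrt{2\pi}W)$ belongs to $\mathcal F_2$. So (5.3) calls give an upper confidence bound within $\varepsilon W$ of the expected recourse, whatever the size of the linear program. The scale $W$ does not depend on $b$, through which the first stage decision enters. □

**Example 5.2** Let $\phi$ be a norm with dual unit ball $K$. Then $E\phi(X)=w(K)=G_2(\phi)$, and the Lipschitz constant is at most $\sqrt{\pi/2}\,w(K)$. By (a), twice the mean of a constant number of samples lies in $[w(K),3w(K)]$ with probability at least $0.99$. Thus $E\phi(X)$ can be found to *relative* error $\varepsilon$, with probability $0.9$, in
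$$O\big(\varepsilon^{-2}(\log\log(1/\varepsilon))^4/\log^2(1/\varepsilon)\big)$$
calls. No prior knowledge of the norm is needed. □

**Remarks 5.1**

(1) The proof of Theorem 5.1 uses $G_\lambda$ only for $\lambda\le\sqrt{1+4t}$. The theorem therefore holds on $\mathcal F_\lambda$ for every fixed $\lambda>1$, with a constant depending on $\lambda$. Theorem 6.2 shows that it fails at $\lambda=1$.

(2) By (5.2), the polynomial $F$ has expected $L^1$ error $O(t)$ after $\exp(Ct^{-1}\log^2(1/t))$ calls. In comparison, Nadimpalli [2026] gives suprema of linear functions for which this accuracy requires $\exp(c/t^2)$ of the original pieces, even if their intercepts may be changed.

## 6. COMPARISONS WITH ARBITRARY METHODS

Let $\xi$ be a standard normal variable with density $\gamma$. For $s\ge0$,
$$E(\xi-s)_+\ge\frac{\gamma(s)}{2e(1+s)^2},\qquad\Pr(\xi>s)\le\frac{3\gamma(s)}{1+s}.\tag{6.1}$$
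Both follow from $\gamma(s+y)=\gamma(s)e^{-sy-y^2/2}$. For the first, integrate over $0\le y\le1/(1+s)$ only. For the second, bound the integral of the exponential by $\min(1/s,\sqrt{\pi/2})$.

Our first lower bound uses independent perturbations with disjoint supports, in the manner of Bakhvalov [1959].

**Theorem 6.1** Let $N\ge16$. For every method with $N$ calls, there is a polyhedral norm $\phi\in\mathcal F_2$ on $\mathbb R^{2N}$ for which the error exceeds $c/(\sqrt N\log N)$ with probability at least $1/2$. This remains true if calls may also ask for values of $\phi^*$.

**Proof:** Put $n=2N$. For $\eta\in\{0,1\}^n$, let $\phi_\eta$ be the support function of
$$K_\eta=\Big\{y:\ \sum_j|y_j|\le1,\ \ |y_j|\le1-\eta_j/2\ \text{ for all }j\Big\}.$$
Let $x^{(1)}\ge x^{(2)}$ be the two largest absolute coordinates of $x$. Let $j(x)$ be the index of the largest, with ties broken by index. Greedy maximization gives
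$$\phi_\eta(x)=x^{(1)}-\tfrac12\eta_{j(x)}\big(x^{(1)}-x^{(2)}\big).$$
The greedy maximizer is a subgradient, and it also depends on $\eta$ only through $\eta_{j(x)}$. The conjugate is the convex indicator function of $K_\eta$. A point of the $\ell_1$ ball has at most one coordinate exceeding $1/2$ in absolute value. Hence every call, of either kind, can be answered by revealing one bit of $\eta$.

Put $W=\sqrt{2\log(2n)}$. Then $G_2(\phi_\eta)=E\phi_\eta(X)\le EX^{(1)}\le W$, so $\phi_\eta/W\in\mathcal F_2$. By symmetry,
$$E\phi_\eta(X)=EX^{(1)}-\frac d{2n}\sum_j\eta_j,\qquad d=E\big(X^{(1)}-X^{(2)}\big).$$
Given $X^{(2)}=s$, the variable $X^{(1)}$ is distributed as $\xi$ conditioned on $\xi>s$. By (6.1) and Jensen's inequality, $d\ge c/(1+W)$.

Choose $\eta$ uniformly, and condition on the method's random choices and on the revealed bits. At least $N$ bits remain independent and uniform. Their sum takes each value with probability at most $N^{-1/2}$. It therefore lies in any given interval of length $\sqrt N/4$ with probability at most $1/2$. So, with probability at least $1/2$, the error for $\phi_\eta/W$ exceeds
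$$\frac{\sqrt N}8\cdot\frac d{2nW}\ge\frac c{\sqrt N\log N}.$$
By averaging, the same holds for some fixed $\eta$. □

This proves the lower bound in (1.3). The norms used have mean at most 1. So Corollary 5.1 and Example 5.2 both require $c\,\varepsilon^{-2}/\log^2(1/\varepsilon)$ calls in the worst case.

The other lower bounds use the standard comparison of two hypotheses.

**Lemma 6.1** Let $\phi_0,\phi_1$ be random functions, let $v$ be real and let $\Delta>0$. Suppose that each of the events
$$\{\phi_0\in\mathcal F,\ E\phi_0(X)\le v\},\qquad\{\phi_1\in\mathcal F,\ E\phi_1(X)\ge v+\Delta\}$$
has probability at least $0.9$. Suppose also that, for every deterministic rule making $N$ calls, the law of the answers under $\phi_1$ has relative entropy at most $1/16$ with respect to the law under $\phi_0$. Then every method with $N$ calls has worst-case root mean square error at least $\Delta/10$ on $\mathcal F$.

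**Proof:** Otherwise, comparing the output with $v+\Delta/2$ would identify the hypothesis with error probability at most $0.1+0.04$ under each. By Pinsker's inequality, the two laws are within $0.18$ in total variation, for each value of the method's random choices. The two error probabilities must therefore sum to at least $0.82$. □

**Theorem 6.2** For $N\ge16$, $\ e_N(\mathcal F_1)\ge cN^{-1/2}(\log N)^{-3/4}$.

**Proof:** Since $e_N$ is nonincreasing, it suffices to treat large $N$. We fix such an $N$ and let $n\to\infty$. Put
$$r=2\sqrt{\log N},\quad\kappa=\tfrac12\sqrt{r/N},\quad\mu_0=\frac1{8\gamma(r)},\quad\mu_1=(1+\kappa)\mu_0,\quad\varrho=\sqrt n+n^{1/4}.$$
Under hypothesis $i$, let $J$ be Poisson with mean $\mu_i$, and let $\theta_1,\dots,\theta_J$ be independent uniform unit vectors. Similar random halfspaces appear in Nazarov [2003]. Define the 1-Lipschitz convex function
$$\phi(x)=\max\{0,\ |x|-\varrho,\ \theta_1^Tx-r,\ \dots,\ \theta_J^Tx-r\}.$$

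*The means.* Gaussian concentration gives $E|X|1_{\{|X|>\varrho\}}\to0$. Since $E\xi1_{\{\xi>r\}}=\gamma(r)$, we have $G_1(\phi)\le o(1)+J\gamma(r)$. Thus $\phi\in\mathcal F_1$ when $J\le4\mu_0$ and $n$ is large.

The Gram matrix of the $\theta_l$ tends in probability to the identity. Hence $E\phi(X)-a(J)\to0$ in probability, where
$$a(J)=E\max(0,\xi_1-r,\dots,\xi_J-r)$$
and the $\xi_l$ are independent standard normal variables. For $J\le4\mu_0$, (6.1) gives
$$a(J+1)-a(J)\ge\big(1-J\Pr(\xi>r)\big)E(\xi-r)_+\ge c\,\gamma(r)/r^2.$$
We have $\kappa^2\mu_0\ge cN$. By Chebyshev's inequality, $|J-\mu_i|\le\kappa\mu_0/4$ with probability at least $0.95$. These two ranges of $J$ lie below $4\mu_0$ and are $\kappa\mu_0/2$ apart. So the first condition of Lemma 6.1 holds for large $n$, with
$$\Delta=c\,\kappa\mu_0\gamma(r)/r^2\ge cN^{-1/2}r^{-3/2}.$$

*The information.* A call at $x$ can be answered from the points $\theta_l$ lying in the cap
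$$S(x)=\{\theta:\ \theta^Tx-r>(|x|-\varrho)_+\}.$$
Once $\varrho\ge r$, every $\theta\in S(x)$ satisfies $\theta^Tx/|x|>r/\varrho$. Uniformly in $x$, the cap therefore has measure at most $\Pr(\xi>r)+o(1)$. By (6.1), for large $n$ its expected number of points under hypothesis 0 is at most $1/(2r)$.

Reveal all the points in each cap that is queried. Given the past, the number of points in the unexamined part of the next cap is Poisson. Its means under the two hypotheses are $\nu$ and $(1+\kappa)\nu$, with $\nu\le1/(2r)$. Given their number, the points are uniform under both hypotheses. The relative entropy contributed by the call is thus
$$\nu\big[(1+\kappa)\log(1+\kappa)-\kappa\big]\le\nu\kappa^2/2.$$
By the chain rule, the total is at most $N\kappa^2/(4r)=1/16$. Lemma 6.1 completes the proof. □

**Theorem 6.3** If calls return function values only, the optimal root mean square error on $\mathcal F_1$ or $\mathcal F_2$, maximized over $n$, lies between $cN^{-1/2}$ and $N^{-1/2}$.

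**Proof:** Plain sampling gives the upper bound. For the lower bound, put $\kappa=1/(4\sqrt N)$, $s_0=1/2$ and $s_1=(1+\kappa)/2$. Under hypothesis $i$, let $\phi(x)=|\theta^Tx|$, where $\theta$ is centered normal with covariance $s_i^2I/n$.

As $n\to\infty$, $|\theta|\to s_i$ in probability. We have $E\phi(X)=\sqrt{2/\pi}\,|\theta|$, and $\phi\in\mathcal F_2$ when $|\theta|\le1$. So the first condition of Lemma 6.1 holds with $\Delta=c\kappa$.

Reveal $\theta^Tx$ at each call. After the query points are successively orthonormalized, the answers are determined by at most $N$ independent centered normal variables of variance $s_i^2/n$. Their relative entropy is at most
$$N\big[\kappa+\kappa^2/2-\log(1+\kappa)\big]\le N\kappa^2=1/16.$$
Apply Lemma 6.1. □

**Remark 6.1** Randomization is also necessary. Run a deterministic method on $\phi=0$ in dimension $N+1$, and take a unit vector $\theta$ orthogonal to its query points. The function $|\theta^Tx|\in\mathcal F_2$ admits the same values and subgradients at those points, but its mean is $\sqrt{2/\pi}$.

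## 7. CONCLUSIONS

For a Lipschitz convex function of a normal vector, a bound on the expected inner product of the vector with the gradient lets gradient methods outperform the best worst-case rate available from function values, with constants independent of the dimension. Up to powers of $\log\log N$, the gain in error is $(\log N)^{3/4}$ under the quantity used by Birge and Teboulle. It is $\log N$ when that quantity is bounded at a slightly larger variance, as it is after scaling for norms and for linear recourse functions with bounded dual sets. Both exponents are optimal.

We have not removed the powers of $\log\log N$ between the upper and lower bounds, and we have treated only normal distributions. The gains are asymptotic. The quadratic program in Theorem 3.1 has exponentially many constraints, so attaining these rates with a polynomial amount of arithmetic remains open.

## References

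1. Bakhvalov, N.S. (1959) On the approximate calculation of multiple integrals. *Vestnik MGU, Ser. Mat. Mekh. Astron. Fiz. Khim.* 4, 3–18.
2. Banach, S. (1938) Über homogene Polynome in $(L^2)$. *Studia Math.* 7, 36–44.
3. Birge, J.R. and Teboulle, M. (1987) Upper bounds on the expected value of a convex function using gradient and conjugate function information. Technical Report 87-19, The University of Michigan.
4. Brascamp, H.J. and Lieb, E.H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.
5. Constantine, P.G., Dow, E. and Wang, Q. (2014) Active subspace methods in theory and practice. *SIAM J. Sci. Comput.* 36, A1500–A1524.
6. De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R.A. (2024) Sparsifying suprema of Gaussian processes. arXiv:2411.14664.
7. Heitsch, H., Leövey, H. and Römisch, W. (2016) Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs? *Comput. Optim. Appl.* 65, 567–603.
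8. Hesterberg, T. (1995) Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 185–194.
9. Hinrichs, A., Novak, E. and Woźniakowski, H. (2011) The curse of dimensionality for monotone and convex functions of many variables. arXiv:1011.3680; journal version in *J. Approx. Theory* 163.
10. Janson, S. (1997) *Gaussian Hilbert Spaces*, Cambridge University Press.
11. Jensen, J.L.W.V. (1906) Sur les fonctions convexes et les inégalités entre les valeurs moyennes. *Acta Math.* 30, 175–193.
12. Katscher, C., Novak, E. and Petras, K. (1996) Quadrature formulas for multivariate convex functions. *J. Complexity* 12, 5–16.
13. Kelman, E., Kindler, G., Lifshitz, N., Minzer, D. and Safra, M. (2020) Towards a proof of the Fourier-entropy conjecture? *Geom. Funct. Anal.* 30, 1097–1138.
14. Madansky, A. (1959) Bounds on the expectation of a convex function of a multivariate random variable. *Ann. Math. Statist.* 30, 743–746.
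15. Mansour, Y. (1995) An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *J. Comput. System Sci.* 50, 543–550.
16. Meyer, R.A., Musco, C., Musco, C. and Woodruff, D.P. (2021) Hutch++: optimal stochastic trace estimation. *Proc. Symposium on Simplicity in Algorithms*, 142–155.
17. Nadimpalli, S. (2026) Optimal sparsification of Gaussian processes. arXiv:2606.19763.
18. Nazarov, F. (2003) On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 169–187.
19. Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.
20. Vershynin, R. (2018) *High-Dimensional Probability*, Cambridge University Press.
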